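\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Reg}{\mathcal R}
\newcommand{\CC}{\mathfrak C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{Optimal Regret for Multi-Armed Bandits\\ with Censored Consumption of Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bandit problem of Bengs and H\"ullermeier, in which a learner picks one of $n$ arms together with a resource limit, and sees the outcome only if the arm stays within that limit. For finitely many limits, we determine the exact optimal coefficient of $\log T$ in the regret on every instance. No parametric model or unique optimum is assumed. One learner, which does not know the horizon $T$, attains this coefficient, satisfies a finite-time logarithmic bound with one term per arm, and has the minimax regret $O(\sqrt{nT})$. The last bound has no logarithmic factor and does not depend on the number of limits. We also obtain it for a continuum of limits, without any smoothness assumption.
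\end{abstract}

\section{Introduction}

In a \emph{multi-armed bandit} (MAB) problem, a learner repeatedly chooses among actions of unknown quality and learns from the rewards they return. In many applications, an action returns nothing unless it is given enough resources. A typical case is algorithm selection: a solver is started with a timeout, and an interrupted run reveals only that the timeout was too short.

Bengs and H\"ullermeier \cite{BH} formalized this situation. Their learner chooses an arm and a limit from a set $\M$, pays for the resources consumed, and is fined if the limit is exceeded. Their main theorem bounds the regret of the algorithm \texttt{RCUCB} by a sum with one term of order $\log(T)/\Delta$ for every arm/limit pair with gap $\Delta>0$. A run also shows what would have happened under every smaller limit, so results on feedback graphs \cite{CHK,ZC} apply too. They reduce the dependence on $|\M|$ to logarithmic factors.

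These bounds leave the optimal regret undetermined, because they do not use that the payoffs of all limits are functions of the same outcome. This has two consequences. Runs with a small limit provide evidence about larger limits, which changes the logarithmic rate. Moreover, all smaller limits can be estimated simultaneously with no loss from their number, which changes the worst-case rate.

In this paper, we determine both rates and attain them with one learner. After recalling the problem (Section~\ref{sec:problem}), we treat finite sets of limits in Section~\ref{sec:finite}, whose main result is Theorem~\ref{thm:main}. Its coefficient of $\log T$ is the smallest possible. It improves on the coefficient in \cite{BH} for every instance with a sub-optimal pair, and the ratio between the two can be arbitrarily large. Section~\ref{sec:arbitrary} extends the worst-case bound to an interval of limits. We then discuss related work (Section~\ref{sec:related}) and conclude (Section~\ref{sec:conclusion}). The supplementary material contains a list of symbols and all proofs.

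\section{The Bandit Problem}\label{sec:problem}

The model is that of \cite{BH}. Throughout, $\log$ is the natural logarithm, and $u\lesssim v$ means that $u$ is at most a universal constant times $v$.

\paragraph{Arms.} An \emph{instance} is a tuple $P=(P_1,\dots,P_n)$ of arbitrary distributions on $\Omega=[0,1]\times[0,\infty)$. An outcome $(R,C)\sim P_i$ consists of a reward and a consumption of resources, which may be dependent.

\paragraph{Learner and feedback.} The set of limits $\M\subset(0,\infty)$ has a largest element $\tau_{\max}$. In round $t$, the learner chooses a pair $a_t=(i,\tau)\in\A:=[n]\times\M$, possibly at random, and a fresh outcome $(R,C)\sim P_i$ is drawn. The learner observes $(R,C)$ if $C\le\tau$, and the symbol ``censored'' otherwise. We write $P^a$ for the law of the feedback from pair $a$.

\paragraph{Profit and loss account.} A cost function $c:[0,\infty)\to[0,1]$ and a penalty function $\lambda:\M\to[0,\infty)$, both non-decreasing, are known. The payoff and the \emph{penalized expected gain} are
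\[
f_\tau(r,x)=(r-c(x))\ind{x\le\tau}-\lambda(\tau)\ind{x>\tau},\qquad \nu_{i,\tau}(P)=\E_{P_i}f_\tau .
\]
Put $L(\tau)=1+\lambda(\tau)$ and $L=L(\tau_{\max})$, so that $|f_\tau|\le L(\tau)\le L$.

\paragraph{Quality of a learner.} Let $\nu^*=\sup_a\nu_a$ and $\Delta_a=\nu^*-\nu_a\in[0,2L]$. The regret is $\Reg_T=\E\sum_{t\le T}\Delta_{a_t}$. Quantities written without an instance refer to the true instance $P$. A learner is \emph{consistent} if $\Reg_T=o(T^\alpha)$ for every $\alpha>0$ and every instance.

\section{Finite Number of Resource Limits}\label{sec:finite}

Let $\M$ be finite. Denote by $\A^*$ the set of optimal pairs and put $\B=\A\setminus\A^*$. We assume $\B\ne\emptyset$, since otherwise there is no regret, and write $\Delta_{\min}=\min_{b\in\B}\Delta_b$.

\subsection{Complexity of an Instance}

For $b\in\B$, consider the instances in which $b$ beats $\nu^*$ although the optimal pairs of $P$ show no change:
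\[
\Alt_b=\{Q:\ Q^a=P^a\text{ for all }a\in\A^*,\ \ \nu_b(Q)>\nu^*\}.
\]
Following Graves and Lai \cite{GL}, the price of ruling them out is
\begin{equation}\label{eq:C}
\CC=\inf\Big\{\sum_{a\in\B}\eta_a\Delta_a:\ \eta\in[0,\infty)^{\B},\ \ \sum_{a\in\B}\eta_a\KL(P^a,Q^a)\ge1\ \text{ for all }Q\in\bigcup_{b\in\B}\Alt_b\Big\},
\end{equation}
where $0\cdot\infty=0$. For finite-time bounds we use a quantity that depends on $P$ only through the gaps. With $\max\emptyset=0$, let
\begin{equation}\label{eq:H}
H=\int_{\Delta_{\min}}^\infty\frac{\Phi(x)}{x^2}\,dx,\qquad \Phi(x)=\sum_{i=1}^n\max\{L(\tau)^2:\ \Delta_{i,\tau}\le x\}.
\end{equation}
Since $\Phi(x)=nL^2$ for $x\ge2L$, and each arm contributes at most $L^2$ to $\Phi$,
\begin{equation}\label{eq:Hbounds}
\frac{nL}{2}\le H\le\sum_{i=1}^n\frac{L^2}{\max\{\Delta_{\min},\,\min_\tau\Delta_{i,\tau}\}} .
\end{equation}

\begin{proposition}\label{prop:lower}
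Every consistent learner satisfies $\liminf_{T\to\infty}\Reg_T/\log T\ge\CC$. Moreover,
\[
\CC\le\min\{4H,\,2\Sigma\},\qquad\text{where }\ \Sigma=\sum_{(i,\tau)\in\B}\frac{L(\tau)^2}{\Delta_{i,\tau}} .
\]
\end{proposition}

The lower bound follows from the standard change of measure (Section~\ref{app:lower}). Our task is to match it.

\subsection{Penalized Expected Gain Estimates}

A \emph{batch} consists of $s$ plays of one pair $(i,\sigma)$. For each $\tau\le\sigma$, the payoff $f_\tau$ can be computed from the feedback. Let $\hat\nu_{i,\tau}$ be its average over the batch, and call $D=\max_{\tau\le\sigma}|\hat\nu_{i,\tau}-\nu_{i,\tau}|$ the \emph{error} of the batch. The following bound does not involve $|\M|$ (see Section~\ref{app:conc}).

\begin{proposition}\label{prop:conc}
Let $\varepsilon>0$, $g\ge1$ and $s\ge64gL(\sigma)^2/\varepsilon^2$. Then $\PP(D>\varepsilon)\le e^{-8g}$ and $\E[D\ind{D>\varepsilon}]\le4^{1-g}\varepsilon$.
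\end{proposition}

\subsection{Two Subroutines}

Both subroutines act on a non-empty set $S\subseteq\A$ and ignore all other pairs. Put $\varepsilon_k=L2^{-k}$.

\paragraph{The routine $\texttt{Descent}(S,N)$.} Let $\kappa\ge0$ be the smallest integer with $n4^\kappa\ge N$, and set
\[
s_k=64\cdot4^k\big(1+(\kappa-k)_+\big).
\]
Each arm occurring in $S$ has a counter $k_i=0$, an index $U_i=\infty$ and a limit $\sigma_i$, initially its largest limit in $S$. Repeat the following steps, stopping as soon as $N$ rounds have been played.
\begin{enumerate}
\item Choose an arm $i$ with the largest index. With $k=k_i$, play a batch of size $s_k$ at $(i,\sigma_i)$.
\item From this batch alone, compute $V=\max_{\tau\le\sigma_i}\hat\nu_{i,\tau}$.
\item Set $U_i=V+\varepsilon_k$. Replace $\sigma_i$ by the largest $\tau\le\sigma_i$ with $\hat\nu_{i,\tau}\ge V-2\varepsilon_k$. Increase $k_i$ by one.
\end{enumerate}

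\begin{proposition}\label{prop:descent}
The regret of $\texttt{Descent}(S,N)$, measured against $\max_{a\in S}\nu_a$, is $\lesssim L\sqrt{nN}$.
\end{proposition}

\paragraph{The routine $\texttt{Prune}(S,N)$.} This routine keeps a set of survivors, initially $S$, and thins it in \emph{levels} $k=0,1,\dots$ At level $k$, each arm with a survivor plays a batch of size $\lceil64\log(N)L(\sigma)^2/\varepsilon_k^2\rceil$ at its largest surviving limit $\sigma$. Survivors whose estimate is more than $2\varepsilon_k$ below the largest estimate of a survivor are then deleted. The \emph{charge} of the level is $\varepsilon_k$ times its number of rounds, and is known before the level starts.

The levels are paced by a budget. In step $m=0,1,\dots$, the routine carries out further levels as long as the total charge, including that of the level about to start, is at most $\beta_m=L\sqrt{n2^m}$. It then runs \texttt{Descent} on the survivors with horizon $2^m$.

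\begin{proposition}\label{prop:prune}
If $S$ contains an optimal pair, $N\ge3$ and $t\le N$, then the regret of $\texttt{Prune}(S,N)$ in its first $t$ rounds is $\lesssim\min\{L\sqrt{nt},\,H\log N\}$.
\end{proposition}

Both propositions are proved in Section~\ref{app:sub}.

\subsection{Resource-censored Betting}

To reach the constant $\CC$, the learner bets against the optimality of pairs that look bad. The bets use discretized feedback.

For $j\ge1$, let $h_j=2^{-\lfloor\log_2j\rfloor}$ and partition $\Omega$ into \emph{cells of order $j$} as follows. The outcomes with $x>\tau_{\max}$ form one cell. Two other outcomes share a cell if they exceed the same limits and have the same value of $\lfloor(r-c(x))/h_j\rfloor$. These partitions are nested and have at most $|\M|(2j+1)+1$ cells. Every $f_\tau$ varies by at most $h_j$ on a cell. The \emph{coarse feedback} of a play is the cell of the outcome if the outcome is observed, and ``censored'' otherwise.

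\begin{definition}
A \emph{design of order $j$} against $B\subseteq\A$ consists of weights $\eta\in[0,\infty)^\A$ with $\sum_a\eta_a\le j$ and, for $b\in B$ and $a\in\A$, functions $z_{b,a}$ of the coarse feedback of $a$ with values in $[1/j,j]$, such that
\begin{equation}\label{eq:valid}
\sum_{a\in\A}\eta_a\big(\E_{Q^a}z_{b,a}-1\big)\le0\quad\text{for every instance $Q$ in which $b$ is optimal.}
\end{equation}
Its \emph{cost} is $\sum_a\eta_a\Delta_a$. Its \emph{growth} against $b$ is $G_b=\sum_a\eta_a\E_{P^a}\log z_{b,a}$.
\end{definition}

Condition \eqref{eq:valid} does not involve $P$, so the learner knows the set of designs. The key fact is that these finite objects suffice to approach the infinite-dimensional program \eqref{eq:C} (see Section~\ref{app:dual}).

\begin{proposition}\label{prop:dual}
For every $\epsilon>0$ there is a design against $\B$ with cost at most $\CC+\epsilon$ and $G_b>1$ for all $b\in\B$.
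\end{proposition}

We now define the learner \texttt{RCB} (Resource-censored Betting). \emph{Epoch} $\ell\ge1$ consists of the rounds $e^{\ell-1}\le t<e^\ell$. \emph{Phase} $j\ge0$ consists of the epochs $2^j\le\ell<2^{j+1}$, and has fewer than $N_j=\exp(2^{j+1})$ rounds. Each pair $b$ has a capital $Z_b$, which starts at $1$ and is never reset.

Phase $j$ has its own \emph{full copy} $\texttt{Prune}(\A,N_j)$. If $j<\max\{3,|\A|\}$, this copy plays the whole phase. Otherwise the phase runs as follows.
\begin{enumerate}
\item \emph{Pilot.} Play every arm $\lceil2^{j/2}\rceil$ times at $\tau_{\max}$. Let $\hat\Delta_a$ and $\hat G_b$ denote gaps and growths under the empirical distribution of this pilot, and put $\hat\A=\{a:\hat\Delta_a\le L/j^2\}$.
\item \emph{Design.} If $\hat\A\ne\A$, define $\hat H$ by \eqref{eq:H}, using the gaps $\hat\Delta$ and the lower endpoint $\min_{b\notin\hat\A}\hat\Delta_b$. Among the designs of order $j$ against $\A\setminus\hat\A$ that satisfy
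\begin{equation}\label{eq:program}
\hat G_b\ge1+3/j\ \text{ for all }b\notin\hat\A,\qquad\sum_a\eta_a\hat\Delta_a\le9\hat H,
\end{equation}
choose one that minimizes $\sum_a\eta_a\hat\Delta_a$, and create a \emph{restricted copy} $\texttt{Prune}(\hat\A,N_j)$. If $\hat\A=\A$ or no such design exists, the full copy plays the rest of the phase.
\item \emph{Bets.} Open each epoch of the phase with $j$ independent trials. A trial plays pair $a$ with probability $\eta_a/j$, and then multiplies $Z_b$ by the observed value of $z_{b,a}$ for every $b\notin\hat\A$. With the remaining probability, it does nothing and uses no round.
\item \emph{Play.} If, after the trials of epoch $\ell$, we have $Z_b\ge\ell^2e^\ell$ for all $b\notin\hat\A$, the restricted copy plays the rest of the epoch. Otherwise the full copy does.
\end{enumerate}
Each copy sees only its own rounds and resumes where it stopped. The pilot and the trials fit into an epoch, because $n\le j$, $j\ge3$ and $\ell\ge2^j$. The feasible set in step 2 is a compact subset of a Euclidean space, and ties are broken lexicographically.

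\begin{theorem}\label{thm:main}
For every finite $\M$, all $c$ and $\lambda$, and every instance with $\B\neq\emptyset$, the regret of \texttt{RCB} satisfies
\begin{enumerate}
\item[(a)] $\lim_{T\to\infty}\Reg_T/\log T=\CC$;
\item[(b)] $\Reg_T\lesssim H\log(eT)$ for all $T\ge1$;
\item[(c)] $\Reg_T\lesssim L\sqrt{nT}$ for all $T\ge1$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:main}. For comparison, the logarithmic part of the bound in \cite[Theorem~1]{BH} is $8\alpha\Sigma\log T$, with $\alpha>1$, minus a correction of less than one percent.\footnote{Since $\Delta_{j,\tau'}\le2+\lambda(\tau')$, the quantities $H_{i,\tau}(\alpha)$ defined there exceed $35$. The correction for a pair is thus at most $\alpha\Delta_{i,\tau}\log(T)/70$, and $\Delta_{i,\tau}\le4L(\tau)^2/\Delta_{i,\tau}$.} By Proposition~\ref{prop:lower}, the coefficient in (a) is always smaller, and no consistent learner can lower it further. Part (b) replaces the sum over the limits of an arm by a maximum. For example, if $\lambda$ is constant, the optimum is unique and all other pairs have gap $\Delta$, then $H=nL^2/\Delta$ while $\Sigma=(n|\M|-1)L^2/\Delta$. The constant $\CC$ can be much smaller still.

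\begin{example}
Let $n=1$, $\M=\{1,2\}$, $c\equiv1/2$ and $\lambda\equiv0$. With probability $\theta$, the outcome is $(0,2)$. Otherwise, $C=1$ and $R$ is a fair coin. Limit $1$ is optimal and limit $2$ has gap $\theta/2$, so $H=\Sigma=2/\theta$.

An alternative can only move the mass at $(0,2)$. Since payoffs are at most $1/2$, it must move more than half of that mass, and moving any such amount to $(1,2)$ suffices. The infimum of the divergence is therefore $\theta\log2$, and $\CC=1/(2\log2)$. The optimal coefficient stays constant as $\theta\to0$, while every bound proportional to the inverse gap diverges.
\end{example}

\begin{remark}\label{rem:minimax}
Part (c) is minimax optimal. For $T\ge n\ge2$, every learner has regret at least $\sqrt{nT}/20$ on some $n$-armed Bernoulli bandit \cite[Theorem~5.1 and its proof]{ACFS}. Taking $C\equiv0$ embeds these bandits for any $\M$, $c$ and $\lambda$. For constant $\lambda$, one may instead use the outcomes $(1,0)$ and $(0,2\tau_{\max})$, whose payoffs differ by at least $\lambda$. The better of the two embeddings gives $L\sqrt{nT}/40$, so the factor $L$ is also needed in general.
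\end{remark}

\begin{remark}
Part (a) is an asymptotic statement. Betting starts only when $\log(eT)\ge2^{|\A|}$, and we give no rate of convergence. Parts (b) and (c) hold from the first round, but their universal constants are large.
\end{remark}

\section{Arbitrary Resource Limits}\label{sec:arbitrary}

Now let $\M=(0,\tau_{\max}]$. Without smoothness, the gain can have narrow peaks that any fixed grid misses. We therefore let the observed consumptions form the grid. By Proposition~\ref{prop:descent}, its size does not affect the regret bound.

The learner \texttt{g-Descent} works in blocks of lengths $N=1,2,4,\dots$, and plays arbitrarily if $N<n$. Otherwise, it first plays each arm $s=\lfloor\sqrt{N/n}\rfloor$ times at $\tau_{\max}$. It then forms a grid $\M'$ from $\tau_{\max}$, all positive consumptions just observed, and one smaller limit $\tau_0>0$ with $\lambda(\tau_0)\le\inf\lambda+1/N$. For the rest of the block it follows $\texttt{Descent}([n]\times\M',N)$.

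\begin{theorem}\label{thm:cont}
For $\M=(0,\tau_{\max}]$, all $c$ and $\lambda$, every instance and every $T$, the regret of \texttt{g-Descent} satisfies $\Reg_T\lesssim L\sqrt{nT}$.
\end{theorem}

The proof is in Section~\ref{app:cont}, and the rate is optimal by Remark~\ref{rem:minimax}. Recommending the pair played in a uniformly random round gives expected simple regret $\lesssim L\sqrt{n/T}$. The corresponding bound in \cite[Theorem~2]{BH} is of order $(\log(T)/T)^{1/(d+2)}$, where $d\ge0$ is a near-optimality dimension, and it requires a local Lipschitz condition.

\section{Related Work}\label{sec:related}

In the \emph{classical MAB problem}, exact logarithmic rates go back to Lai and Robbins \cite{LR} and Burnetas and Katehakis \cite{BK}. Honda and Takemura \cite{HT} attained them for arbitrary bounded rewards. Garivier et al.\ \cite{GHMS} attained them together with the minimax rate, and Theorem~\ref{thm:main} is the counterpart of their result under censoring. The confidence schedule of \texttt{Descent} is adapted from MOSS \cite{AB}.

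In \emph{learning with feedback graphs}, Cohen et al.\ \cite{CHK} prove bounds that here give $\sqrt{nT}$ up to logarithmic factors, and a logarithmic bound summed over the $O(n\log|\A|)$ smallest gaps. For a single chain of $K$ actions, Zhao and Chen \cite{ZC} obtain $O(\sqrt{T\log(KT)})$ and a gap-dependent bound by playing the most informative survivor. We borrow this rule. Their lower bound $\Omega(\sqrt{T\log K})$ shows that part (c) cannot follow from the graph alone. Han et al.\ \cite{HZW} exploit correlated payoffs in censored first-price auctions and obtain $\sqrt T$ up to logarithmic factors. Marinov et al.\ \cite{MMZ} study finite-time and asymptotic optimality up to constants, on undirected graphs and with a Gaussian benchmark. The pacing in \texttt{Prune} is a form of regret balancing \cite{APP}.

For \emph{structured bandits}, the lower bound of \cite{GL} has been matched for parametric models \cite{CMP} and, by convex duality, for finitely supported rewards \cite{VPG}. The closest general result is due to Dong and Ma \cite{DM}. We follow the pattern of pilot, test and fallback used there and in \cite{LS}. Their theorem assumes a unique optimal decision and a uniform convergence of R\'enyi divergences to the Kullback--Leibler divergence. The latter fails here whenever a feedback law has infinite support: conditioning on the complement of a rare event gives an infinite Kullback--Leibler divergence but an arbitrarily small R\'enyi divergence of any fixed order below one.

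Our bets are \emph{e-values}. Constructing them by reverse information projection is an idea from safe testing \cite{GHK}, and e-values have recently been used to obtain optimal regret in classical bandits \cite{EV}. Proposition~\ref{prop:dual} adapts the projection to allocations over censored observations. It shows that finitely many cells and finite weights on the optimal pairs are enough.

Finally, \emph{censoring by a chosen budget} also occurs in bandits with controlled restarts \cite{CES} and in resource allocation \cite{MFPSP}. Those models have a global time budget or divide a resource among several arms, so their notions of regret differ from the one studied here.

\section{Conclusion and Future Work}\label{sec:conclusion}

With finitely many limits, the optimal regret under censored consumption is $(\CC+o(1))\log T$ on each instance and of order $\sqrt{nT}$ in the worst case, and one learner achieves both. The worst-case rate persists for an interval of limits. It remains open to approach $\CC$ at practical horizons, and to find the instance-optimal regret for a continuum of limits.

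\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{List of Symbols}
\begin{tabular}{l|l}
$\A,\ \A^*,\ \B$ & all, optimal and sub-optimal arm/limit pairs\\
$P^a,\ \nu_a,\ \Delta_a$ & feedback law, penalized expected gain and gap of pair $a$\\
$L(\tau),\ L$ & payoff scales $1+\lambda(\tau)$ and $1+\lambda(\tau_{\max})$\\
$\CC,\ H,\ \Phi$ & complexity measures, see \eqref{eq:C} and \eqref{eq:H}\\
$\varepsilon_k,\ \beta_m$ & accuracy $L2^{-k}$ and budget $L\sqrt{n2^m}$\\
$h_j,\ N_j$ & mesh of the cells and horizon of the copies in phase $j$\\
$(\eta,z),\ G_b,\ Z_b$ & a design, its growth against $b$, and the capital of $b$
\end{tabular}

\section{Proof of Proposition \ref{prop:lower}: Bounds on the Complexity}\label{app:lower}

\textbf{First part: Lower bound on the regret.} We argue as in \cite{GL,GMS}. Let $T_a$ count the plays of $a$ up to round $T$, and let $F=\{\sum_{a\in\A^*}T_a\ge T/2\}$. For $Q\in\Alt_b$, Markov's inequality gives
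\[
\PP_P(F^c)\le\frac{2\Reg_T(P)}{T\Delta_{\min}},\qquad \PP_Q(F)\le\frac{2\Reg_T(Q)}{T(\nu_b(Q)-\nu^*)} .
\]
The divergence between Bernoulli laws satisfies
\begin{equation}\label{eq:kl}
\mathrm{kl}(u,v)\ge u\log(1/v)-\log2 .
\end{equation}
By the chain rule, data processing and consistency,
\[
\sum_{a\in\B}\E_P[T_a]\,\KL(P^a,Q^a)\ge\mathrm{kl}\big(\PP_P(F),\PP_Q(F)\big)\ge(1-o(1))\log T .
\]
We may assume that $\liminf\Reg_T/\log T$ is finite. Take a sequence of horizons that attains it and along which $\E_P[T_a]/\log T\to\eta_a$ for all $a\in\B$. For every $\gamma>0$, the weights $\eta_a+\gamma$ are feasible in \eqref{eq:C}; adding $\gamma$ covers the alternatives with an infinite divergence. Letting $\gamma\to0$ proves the claim.

\medskip\noindent\textbf{Second part: Upper bounds on $\CC$.} Let $b=(i,\tau)\in\B$ and $Q\in\Alt_b$. The means of $f_\tau$ under $P_i$ and $Q_i$ differ by more than $\Delta_b$. Pinsker's inequality thus gives
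\[
\KL(P^{(i,\sigma)},Q^{(i,\sigma)})\ge\frac{\Delta_b^2}{2L(\tau)^2}\qquad\text{for all }\sigma\ge\tau .
\]
In particular, these pairs $(i,\sigma)$ lie in $\B$, and it suffices to give them total weight $2L(\tau)^2/\Delta_b^2$. Putting that weight on $b$ itself shows $\CC\le2\Sigma$.

Alternatively, let $\sigma_i(x)$ be the largest limit of arm $i$ with gap at most $x$, if there is one, and set
\[
\eta_{i,\sigma}=\int_{\Delta_{\min}}^\infty\ind{\sigma_i(x)=\sigma}\,\frac{4L(\sigma)^2}{x^3}\,dx .
\]
Then $\sum_{\sigma\ge\tau}\eta_{i,\sigma}\ge\int_{\Delta_b}^\infty4L(\tau)^2x^{-3}dx=2L(\tau)^2/\Delta_b^2$. Since $\Delta_{i,\sigma_i(x)}\le x$, the cost is at most $4H$. \qed

\section{Proof of Proposition \ref{prop:conc}: Uniform Concentration}\label{app:conc}

Let $(R_l,C_l)_{l\le s}$ be the outcomes in the batch. Let $W_l$ stand either for $R_l-c(C_l)$ or for $1$, so $|W_l|\le1$. Symmetrization with independent random signs $\xi_l$ gives
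\[
\E\max_\tau\Big|\frac1s\sum_l\big(W_l\ind{C_l\le\tau}-\E[W_l\ind{C_l\le\tau}]\big)\Big|
\le\frac2s\,\E\max_\tau\Big|\sum_l\xi_lW_l\ind{C_l\le\tau}\Big|\le\frac4{\sqrt s}.
\]
For the last step, condition on the outcomes and sort them by $C_l$. The sums are then values of one martingale, and Doob's $L^2$ inequality bounds their expected maximal modulus by $2\sqrt s$.

Since $f_\tau=(r-c(x))\ind{x\le\tau}+\lambda(\tau)\ind{x\le\tau}-\lambda(\tau)$, we obtain $\E D\le4L(\sigma)/\sqrt s\le\varepsilon/2$. Changing one outcome changes $D$ by at most $2L(\sigma)/s$. For $y\ge1$, McDiarmid's inequality therefore yields
\[
\PP(D>y\varepsilon)\le\exp\Big(-\frac{s(y\varepsilon/2)^2}{2L(\sigma)^2}\Big)\le e^{-8gy^2}.
\]
Integrating this tail gives $\E[D\ind{D>\varepsilon}]\le2\varepsilon e^{-8g}\le4^{1-g}\varepsilon$. \qed

\section{Proofs of Propositions \ref{prop:descent} and \ref{prop:prune}: Regret of the Subroutines}\label{app:sub}

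\begin{proof}[Proof of Proposition \ref{prop:descent}]
If $N<n$, the regret is at most $2LN\le2L\sqrt{nN}$. So let $N\ge n$, which gives $\sqrt{N/n}\le2^\kappa\le2\sqrt{N/n}$.

For all $i$ and $k\ge0$, draw the $s_k$ uncensored outcomes of batch $k$ of arm $i$ in advance. Let $D_{i,k}$ be their error over all of $\M$, and put $X_{i,k}=D_{i,k}\ind{D_{i,k}>\varepsilon_k}$. By Proposition~\ref{prop:conc},
\begin{equation}\label{eq:X}
D_{i,k}\le\varepsilon_k+X_{i,k},\qquad\E X_{i,k}\le\varepsilon_k4^{-(\kappa-k)_+}.
\end{equation}

\emph{The index of a best arm.} Let $i^*$ be an arm attaining $\nu_S=\max_{a\in S}\nu_a$. Let $\mu_k$ be its best gain among its limits $\tau\le\sigma_{i^*}$ in $S$ just before its batch $k$, so $\mu_0=\nu_S$.

If $D_{i^*,k}\le\varepsilon_k$, a limit attaining $\mu_k$ has estimate at least $V-2\varepsilon_k$, and hence $\mu_{k+1}=\mu_k$. In any case the empirical maximizer is retained, and hence $\mu_{k+1}\ge\mu_k-2D_{i^*,k}$. Together, these give $\mu_{k+1}\ge\mu_k-2X_{i^*,k}$. The index after batch $k$ is at least $\mu_k-X_{i^*,k}$. At all times, therefore,
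\[
U_{i^*}\ge\nu_S-W,\qquad\text{where }\ W=2\sum_{k\ge0}X_{i^*,k},\qquad\E W\le2\varepsilon_\kappa\sum_{k\ge0}2^{-|k-\kappa|}\le6\varepsilon_\kappa .
\]

\emph{The gap in a batch.} When batch $k+1$ of arm $i$ starts, we have $U_i\ge U_{i^*}$ and
\[
\nu_{i,\sigma_i}\ge U_i-3\varepsilon_k-D_{i,k}\ge U_i-4\varepsilon_k-X_{i,k}.
\]
Each round of this batch thus costs at most $W+4\varepsilon_k+X_{i,k}$.

\emph{Summation.} The terms $W$ contribute at most $6N\varepsilon_\kappa$ in expectation. Apart from these terms, the batches numbered $0,\dots,\kappa$ contribute at most
\[
2Lns_0+5n\sum_{k<\kappa}s_{k+1}\varepsilon_k\lesssim nL\Big(1+\kappa+\sum_{k<\kappa}2^k(\kappa-k)\Big)\lesssim nL2^\kappa .
\]
In the later batches, the terms $4\varepsilon_k$ contribute at most $4N\varepsilon_\kappa$.

It remains to bound the terms $X_{i,k}$ with $k\ge\kappa$. Let $F_{i,k}$ be the event that batch $k$ of arm $i$ is completed within the $N$ rounds. It is determined before that batch starts, so it is independent of $X_{i,k}$. Batch $k+1$ is played only on $F_{i,k}$, and $s_{k+1}=4s_k$. By \eqref{eq:X}, the contribution is at most
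\[
\sum_i\sum_{k\ge\kappa}4s_k\,\PP(F_{i,k})\,\E X_{i,k}\le4\varepsilon_\kappa\,\E\sum_{i,k}s_k\mathbf 1_{F_{i,k}}\le4N\varepsilon_\kappa .
\]
Both $N\varepsilon_\kappa$ and $nL2^\kappa$ are at most $2L\sqrt{nN}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:prune}]
Consider the batches that belong to a level and start within the first $N$ rounds. Let $F$ be the event that each has error at most $\varepsilon_k$, where $k$ is its level. There are at most $N$ such batches, and each uses fresh outcomes. Proposition~\ref{prop:conc} gives $\PP(F^c)\le N^{-7}$. So $F^c$ contributes at most $2L$ to the regret, and $2L\le4H$ by \eqref{eq:Hbounds}.

On $F$, no optimal pair is deleted, and the survivors of level $k$ have gap at most $4\varepsilon_k$. Hence all pairs entering level $k$ have gap at most $8\varepsilon_k$, which also holds for $k=0$. The regret of a level is therefore at most eight times its charge. By Proposition~\ref{prop:descent}, applied conditionally on the past, the call of \texttt{Descent} in step $m$ contributes $\lesssim\beta_m$ to the expected regret on $F$.

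Step $m$ starts within the first $t$ rounds only if $2^m\le t$. The total charge is then at most $L\sqrt{nt}$, and $\sum_{m:2^m\le t}\beta_m\lesssim L\sqrt{nt}$. This proves the first bound.

For the second bound, call level $k$ \emph{relevant} if $8\varepsilon_k\ge\Delta_{\min}$. On $F$, only optimal pairs remain after the relevant levels. As $\Phi$ is non-decreasing, $\Phi(x)/x\le2\int_x^{2x}\Phi(y)y^{-2}dy$. So, on $F$, the total charge of the relevant levels is at most
\[
\sum_{k\text{ relevant}}\Big(\frac{64\log(N)\,\Phi(8\varepsilon_k)}{\varepsilon_k}+n\varepsilon_k\Big)\le1024H\log N+2nL\le1028H\log N=:\Gamma .
\]
If $\beta_m\ge\Gamma$, all relevant levels precede the call of \texttt{Descent} in step $m$, which then has no regret. The expected regret on $F$ is thus $\lesssim\Gamma+\sum_{m:\beta_m<\Gamma}\beta_m\lesssim\Gamma$.
\end{proof}

\section{Proof of Proposition \ref{prop:dual}: Nearly Optimal Designs}\label{app:dual}

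Take a feasible point of \eqref{eq:C} with cost below $\CC+\epsilon$. Multiply it by $1+\gamma$ and add $\gamma$ to every coordinate. For small $\gamma>0$, this gives positive weights $(\eta_a)_{a\in\B}$ with cost at most $\CC+\epsilon$ and
\[
I(Q):=\sum_{a\in\B}\eta_a\KL(P^a,Q^a)\ge1+\gamma\qquad\text{for all }Q\in\bigcup_b\Alt_b .
\]
Call an instance $Q$ \emph{matching} if $Q^a=P^a$ for all $a\in\A^*$. Mixtures of instances are taken arm by arm. Fix $b=(i,\tau)\in\B$.

\medskip\noindent\textbf{First part: Enlarging the set of alternatives.} We claim that, for some $h>0$,
\begin{equation}\label{eq:slack}
I(Q)>1\quad\text{for every matching $Q$ with }\nu_b(Q)\ge\nu^*-h .
\end{equation}

Suppose first that there is some $Q'\in\Alt_b$. Choose $w\in(0,1)$ with $-\log(1-w)\sum_{a\in\B}\eta_a<\gamma$, and then $0<h<w(\nu_b(Q')-\nu^*)$. For $Q$ as in \eqref{eq:slack}, the mixture $\tilde Q=(1-w)Q+wQ'$ lies in $\Alt_b$. Since $\tilde Q^a\ge(1-w)Q^a$ as measures,
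\[
1+\gamma\le I(\tilde Q)\le I(Q)-\log(1-w)\sum_{a\in\B}\eta_a<I(Q)+\gamma .
\]

Now suppose that $\Alt_b=\emptyset$. If arm $i$ occurs in an optimal pair, let $\sigma$ be its largest optimal limit and put $\Omega_0=\{(r,x):x>\sigma\}$. Otherwise, put $\Omega_0=\Omega$. For arm $i$, matching means exactly that $Q_i$ agrees with $P_i$ outside $\Omega_0$. If $\sigma$ exists and $\tau<\sigma$, every matching $Q$ has $\nu_b(Q)=\nu_b$, so \eqref{eq:slack} is vacuous for $h<\Delta_b$.

In the remaining cases, put $\bar f=\sup_{\Omega_0}f_\tau$ and $\psi=(\bar f-f_\tau)\mathbf 1_{\Omega_0}$. Then $\psi$ is a function of the feedback of $b$ with values in $[0,2L]$. Every matching $Q$, including $P$, satisfies
\[
\nu_b(Q)=v-\E_{Q_i}\psi,\qquad\text{where }\ v=\E_{P_i}[f_\tau\mathbf 1_{\Omega\setminus\Omega_0}]+\bar fP_i(\Omega_0).
\]
Moving the mass of $\Omega_0$ to near-maximizers of $f_\tau$ on $\Omega_0$ gives matching instances with gain arbitrarily close to $v$. As $\Alt_b=\emptyset$, it follows that $v\le\nu^*$. Any $Q$ as in \eqref{eq:slack} therefore has $\E_{Q_i}\psi\le h$, while $\E_{P_i}\psi\ge\nu_b(Q)-\nu_b\ge\Delta_b-h$. For $h<\Delta_b$, data processing and \eqref{eq:kl} give
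\[
\KL(P^b,Q^b)\ge\frac{\Delta_b-h}{2L}\log\frac{2L}h-\log2 .
\]
The right-hand side tends to infinity as $h\to0$. Since $\eta_b>0$, this proves \eqref{eq:slack}.

\medskip\noindent\textbf{Second part: Passing to finitely many cells.} Fix an order $j$ such that $2h_j\le h$ for every $b\in\B$. The \emph{cell vector} $q=(q_1,\dots,q_n)$ of an instance lists the cell probabilities of all arms. It determines the law $q^a$ of the coarse feedback of $a$ linearly. Let $p$ be the cell vector of $P$.

Let $\mathcal N$ be the closure of the set of cell vectors of instances in which $b$ is optimal. It is compact and convex. It is also non-empty, since every pair is optimal when all outcomes equal $(0,0)$.

For any cell vector $q$, let $Q[q]$ be the instance with these cell probabilities and with the conditional laws of $P$ inside the cells. On cells that are null under $P_i$, use a fixed point of the cell. Likelihood ratios are then constant on cells, so
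\[
\KL(P^a,Q[q]^a)=\KL(p^a,q^a)\qquad\text{for all }a\in\A .
\]
The gains of two instances with the same cell vector differ by at most $h_j$, and the gains of $Q[q]$ are continuous in $q$. Hence $\nu_b(Q[q])\ge\max_a\nu_a(Q[q])-2h_j$ for all $q\in\mathcal N$. If also $q^a=p^a$ for all $a\in\A^*$, then $Q[q]$ is matching and $\nu_b(Q[q])\ge\nu^*-h$. By \eqref{eq:slack},
\begin{equation}\label{eq:finite}
\sum_{a\in\B}\eta_a\KL(p^a,q^a)>1\quad\text{for all }q\in\mathcal N\text{ with }q^a=p^a\text{ on }\A^* .
\end{equation}

\medskip\noindent\textbf{Third part: Finite weights on the optimal pairs.} For integers $K\ge1$, define
\begin{align*}
\mathcal N_K&=\{(1-u)q+up:\ q\in\mathcal N,\ 0\le u\le1/K\},\\
J_K(q)&=\sum_{a\in\B}\eta_a\KL(p^a,q^a)+K\sum_{a\in\A^*}\KL(p^a,q^a).
\end{align*}
The sets $\mathcal N_K$ are compact and convex, and they decrease to $\mathcal N$. The functions $J_K$ are lower semicontinuous and increase with $K$. So the sets $\{q\in\mathcal N_K:J_K(q)\le1\}$ are compact and decreasing. Their intersection is empty by \eqref{eq:finite}, and hence they are empty for large $K$. Fix one $K$ that works for all $b\in\B$, and set $\eta_a=K$ for $a\in\A^*$. This does not change the cost.

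\medskip\noindent\textbf{Fourth part: The bets.} Let $\bar q$ minimize $J_K$ on $\mathcal N_K$. The minimum exceeds $1$. It is finite, as one sees by taking $u=1/K$. Since all weights are positive, $\bar q^a(y)>0$ whenever $p^a(y)>0$. Define $z_{b,a}(y)=p^a(y)/\bar q^a(y)$ for such $y$, and $z_{b,a}(y)=0$ otherwise.

For $q\in\mathcal N\subseteq\mathcal N_K$, the derivative of $J_K$ at $\bar q$ in the direction $q-\bar q$ is non-negative:
\[
0\le-\sum_{a\in\A}\eta_a\sum_yz_{b,a}(y)\big(q^a(y)-\bar q^a(y)\big)=-\sum_{a\in\A}\eta_a\big(\E_{q^a}z_{b,a}-1\big).
\]
This gives \eqref{eq:valid}. Moreover, $G_b=J_K(\bar q)>1$.

Finally, replace $z$ by $(1-u)z+u$ for a small $u>0$. This preserves \eqref{eq:valid} and lowers $G_b$ by at most $-\log(1-u)\sum_a\eta_a$, so $G_b>1$ still holds. The functions now take finitely many positive values. As the partitions are nested, $(\eta,z)$ is a design of every sufficiently large order. \qed

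\section{Proof of Theorem \ref{thm:main}: Regret Bounds of \texttt{RCB}}\label{app:main}

We let the pilots, the trials and the copies of \texttt{Prune} draw from independent streams of outcomes. The pilots and trials alone decide which copy plays which round. Conditionally on them, Proposition~\ref{prop:prune} therefore applies to every copy whose set contains an optimal pair.

\medskip\noindent\textbf{First part: The pilots.} Let $j\ge\max\{3,|\A|\}$, so that there are at most $3j^2$ cells. Call the pilot of phase $j$ \emph{good} if it estimates every cell probability within $j^{-6}$ and every $\nu_a$ within $L/(2j^2)$. By Hoeffding's inequality and a union bound, the probability $\pi_j$ that it is not good satisfies
\begin{equation}\label{eq:pi}
\pi_j\le8j^3\exp(-2^{j/2}j^{-12})\lesssim16^{-j}.
\end{equation}
For a good pilot, all pairs and all designs of order $j$ satisfy
\begin{equation}\label{eq:good}
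|\hat\Delta_a-\Delta_a|\le\frac L{j^2},\qquad\Big|\sum_a\eta_a(\hat\Delta_a-\Delta_a)\Big|\le\frac Lj,\qquad|\hat G_b-G_b|\le j\log(j)\,\frac{3j^2}{j^6}\le\frac1j .
\end{equation}

Suppose that the pilot is good and $\hat\A\ne\A$. Put $x_0=\min_{b\notin\hat\A}\hat\Delta_b>L/j^2$, and let $\hat\Phi$ be the empirical version of $\Phi$. A pair attaining $x_0$ has true gap in $(0,2x_0]$, so $\Delta_{\min}\le2x_0$. Also, $\hat\Phi(x)\le\Phi(2x)$ for $x\ge x_0$. Substituting in the integral gives
\begin{equation}\label{eq:Hup}
\hat H\le2H .
\end{equation}
If the pilot is good and $2L/j^2<\Delta_{\min}$, then $\hat\A=\A^*$, $x_0\le2\Delta_{\min}$, and $\Phi(x)\le\hat\Phi(2x)$ for $x\ge\Delta_{\min}$. In this case, the same substitution gives
\begin{equation}\label{eq:Hlow}
H\le2\hat H .
\end{equation}

\medskip\noindent\textbf{Second part: Copies that miss the optimum.} Fix $a^*\in\A^*$, and call a restricted copy \emph{faulty} if its set does not contain $a^*$. A trial either involves no bet against $a^*$, or multiplies $Z_{a^*}$ by a factor with conditional mean
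\[
1+\frac1j\sum_a\eta_a\big(\E_{P^a}z_{a^*,a}-1\big)\le1,
\]
by \eqref{eq:valid}. Thus $\E Z_{a^*}\le1$ in every epoch. A faulty copy plays in epoch $\ell$ only if $Z_{a^*}\ge\ell^2e^\ell$. By Markov's inequality, the total regret of the faulty copies is at most
\begin{equation}\label{eq:faulty}
\sum_{\ell\ge1}\frac{2Le^\ell}{\ell^2e^\ell}\le4L .
\end{equation}

\medskip\noindent\textbf{Third part: Proof of (b) and (c).} Let $J$ be the phase containing round $T$. Then $2^J\le\log(eT)$, and $N_j\le eT$ for $j<J$. By Proposition~\ref{prop:prune}, the copies that are not faulty have total regret
\[
\lesssim\sum_{j\le J}\min\Big\{L\sqrt{n\min\{T,N_j\}},\ H2^j\Big\}\lesssim\min\big\{L\sqrt{nT},\ H\log(eT)\big\}.
\]
Pilots and trials occur only if $n\le j$. They therefore use at most $\sum_{j\le J}j(\lceil2^{j/2}\rceil+2^j)\lesssim\log^2(eT)\lesssim\sqrt T$ rounds. Together with \eqref{eq:faulty}, this proves (c).

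By \eqref{eq:Hbounds}, the regret of the pilots is also $\lesssim nL2^{J/2}\lesssim H\sqrt{\log(eT)}$. Given the pilot, the expected regret of the trials in one epoch equals the cost of the design. This cost never exceeds $2Lj$. For a good pilot it is at most $18H+L/j$, by \eqref{eq:program}, \eqref{eq:good} and \eqref{eq:Hup}. The trials of an epoch thus have expected regret at most $18H+L/j+2Lj\pi_j\lesssim H$. There are at most $\log(eT)$ epochs, which proves (b).

\medskip\noindent\textbf{Fourth part: Proof of (a).} From here on, $O(\cdot)$ and ``large $j$'' may depend on the instance and on a fixed $\epsilon\in(0,H/4)$. Take the design of Proposition~\ref{prop:dual}. If $j$ is large and the pilot is good, then $\hat\A=\A^*$ and this design has $\hat G_b\ge G_b-1/j\ge1+3/j$ for all $b\in\B$. By Proposition~\ref{prop:lower} and \eqref{eq:Hlow}, its empirical cost is at most
\[
\CC+\epsilon+L/j\le\tfrac92H\le9\hat H .
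\]
So it satisfies \eqref{eq:program}. By \eqref{eq:good}, the design that the learner actually chooses has
\begin{equation}\label{eq:chosen}
\sum_a\eta_a\Delta_a\le\CC+\epsilon+2L/j,\qquad G_b\ge1+2/j\quad\text{for all }b\in\B .
\end{equation}
Since $\sum_j2^j\cdot2Lj\pi_j<\infty$, the regret of all trials up to round $T$ is at most $(\CC+\epsilon+o(1))\log T$.

We now show that the copies contribute only $O(1)$. Fix a large $j$, condition on all pilots, and suppose that those of phases $\lceil j/2\rceil,\dots,j$ are good. Let $\ell$ be an epoch of phase $j$ and let $b\in\B$. After the trials of this epoch, $\log Z_b$ is a sum of at most $j\ell$ independent terms in $[-\log j,\log j]$. By \eqref{eq:chosen} and $\ell\ge2^j$, its mean is at least
\[
\big(\ell-2^{\lceil j/2\rceil}\big)(1+2/j)-2^{\lceil j/2\rceil}j\log j\ \ge\ \ell+2\log\ell+\ell/j
\]
for large $j$. By Hoeffding's inequality, the conditional probability that $Z_b<\ell^2e^\ell$ is at most $\exp(-\ell/(2j^3\log^2j))$.

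Take a union bound over the pilots, the pairs $b$ and the epochs of phase $j$. By \eqref{eq:pi}, outside an event of probability at most
\[
\sum_{j'\ge j/2}\pi_{j'}+|\B|\,2^j\exp\Big(-\frac{2^j}{2j^3\log^2j}\Big)=O(4^{-j}),
\]
the only copy that plays in phase $j$ is $\texttt{Prune}(\A^*,N_j)$, which has no regret. The exceptional event depends only on the pilots and trials. Conditionally on it, the copies that are not faulty have regret $\lesssim H2^j$ by Proposition~\ref{prop:prune}. Their total regret is therefore $O(\sum_j2^{-j})=O(1)$.

The faulty copies contribute at most $4L$, and the pilots $O(\sqrt{\log T})$. Hence $\limsup_T\Reg_T/\log T\le\CC+\epsilon$, and we let $\epsilon\to0$. By (b), the learner is consistent, so Proposition~\ref{prop:lower} gives the matching lower bound. \qed

\section{Proof of Theorem \ref{thm:cont}: Regret Bound of \texttt{g-Descent}}\label{app:cont}

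Consider a block of length $N\ge n$ and fix any pair $(i,\tau)$. Among the $s$ initial consumptions of arm $i$, including the censored ones, let $x^-$ be the largest in $(0,\tau]$ and $x^+$ the smallest in $(\tau,\infty)$. If there is none, set $x^-=0$ or $x^+=\infty$, respectively.

A further independent draw falls into $(x^-,x^+)$ only if, among all $s+1$ draws, it is the unique largest in $(0,\tau]$ or the unique smallest in $(\tau,\infty)$. By exchangeability,
\[
\E\,P_i(x^-<C<x^+)\le\frac2{s+1}\le2\sqrt{n/N}.
\]

Put $\tau'=x^-$ if $x^->0$, and $\tau'=\tau_0$ otherwise. Then $\tau'\in\M'$, both $\tau$ and $\tau'$ lie in $[x^-,x^+)$, and $\lambda(\tau')\le\lambda(\tau)+1/N$. An outcome with $x\le x^-$ is censored by neither limit, and an outcome with $x\ge x^+$ is censored by both. Thus
\[
f_\tau-f_{\tau'}\le1/N+2L\ind{x^-<x<x^+}.
\]
Taking expectations, and then the supremum over $(i,\tau)$, gives
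\[
\nu^*-\E\max_{a\in[n]\times\M'}\nu_a\le1/N+4L\sqrt{n/N}.
\]

Restricting to the grid therefore costs at most $1+4L\sqrt{nN}$ in the block. The initial plays cost at most $2Lns\le2L\sqrt{nN}$. Conditionally on $\M'$, Proposition~\ref{prop:descent} shows that the remaining regret is $\lesssim L\sqrt{nN}$. A block with $N<n$ costs at most $2LN\le2L\sqrt{nN}$. Every block started by round $T$ has $N\le T$, and summing over these powers of two completes the proof. \qed

\end{document}
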